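# Quantum Differential Privacy and the Estimation of Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among all $(\varepsilon,\delta)$-differentially private encodings of a bit into a quantum state, one commuting pair is known to be best for estimating the mean of the bit. We show that it is not best for estimating correlations between bits that are privatized separately. For two bits and $\varepsilon\le1$, the optimal quantum Fisher information has order $\varepsilon^4+\varepsilon\delta+\delta^2$, against $(\varepsilon^2+\delta)^2$ for commuting encodings, so the gain is unbounded. We find the optimal order for every number $k$ of bits. As $k$ grows, the optimal Fisher information decays at a rate equal to the largest bias of the pretty good measurement on a private pair. This rate exceeds the commuting one exactly when $\varepsilon>0$ and $0<\delta<1$. We give a closed formula for it that is exact for $\delta\ge\varepsilon^3$, exact to first order in $\delta$, and correct within a factor $1+O(\varepsilon^2)$ everywhere.

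## I. Introduction

A respondent who holds a private bit can report it by sending one of two quantum states, $\rho$ or $\sigma$. The pair is $(\varepsilon,\delta)$-differentially private (DP) if every effect $0\preceq\Lambda\preceq\mathbb I$ satisfies

$$\operatorname{Tr}[\Lambda\rho]\le e^\varepsilon\operatorname{Tr}[\Lambda\sigma]+\delta,\qquad \operatorname{Tr}[\Lambda\sigma]\le e^\varepsilon\operatorname{Tr}[\Lambda\rho]+\delta. \tag{1}$$

Write $\mathfrak D_{(\varepsilon,\delta)}$ for the set of such pairs. Warsi, Dasgupta and Hayashi [1] showed that a commuting four-dimensional pair $(\rho_{(\varepsilon,\delta)},\sigma_{(\varepsilon,\delta)})$, the classical mechanism of [2], dominates this set in the hypothesis-testing order. They deduced that it maximizes the Fisher information and the Stein exponent for inference on the mean of the bit. For those tasks, noncommuting states gain nothing.

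This paper shows that the picture changes once the investigator asks how the bits of *different* respondents are related. Suppose that each record consists of $k$ bits $x_1,\dots,x_k\in\{\pm1\}$, held by $k$ respondents who do not communicate. Each respondent encodes one bit with a pair in $\mathfrak D_{(\varepsilon,\delta)}$. The investigator measures the $k$ messages jointly in order to learn $\theta=\mathbb E[x_1\cdots x_k]$. The case $k=1$ is the model of [1]. For $k=2$ and $\delta=\varepsilon^2$, commuting encodings need on the order of $\varepsilon^{-4}$ records for constant accuracy. The best quantum encoding needs on the order of $\varepsilon^{-3}$.

Some parts of this picture have precedents. Amorino and Gloter [3] studied classical estimation of joint moments from separately privatized coordinates. When $\delta=0$, every private pair is the image of classical randomized response under a channel, so a binary input permits no quantum gain [1], [4]. The gains under pure local privacy in [5], [6] use at least three input letters, and [7] treats a different, interactive two-party model. The closest precedent for the physical effect is due to Bennett, Mor and Smolin [8]. For a fixed pair of qubit states, they showed that a joint measurement reveals far more about a parity than separate measurements do. They also found the difference between even and odd $k$ and the central binomial coefficient that reappear below.

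What these works leave open is the optimization over encodings: does the effect survive the constraint (1), and how large can it be in any dimension? The answer is governed by the bias $G$ of the pretty good measurement. This bias is a quantum $\chi^2$-divergence [9] whose good behavior under tensor products is known [10], [11].

The main technical difficulty is that (1) constrains two Hockey-Stick divergences at once. One such divergence can be preserved by a decomposition into rank-one pairs [12], but the two constraints have different optimal tests. For large $\delta$, we place the two tests on opposite halves of a purification. The bound then becomes a Bell inequality with two settings per side, which reduces to two qubits in the usual way [13]. For small $\delta$, we use a weighted Cauchy–Schwarz inequality in which the operator bound is chosen separately for each eigenvector.

Our contributions are the following.

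- *Largest bias of a private pair.* We construct pairs of dimension at most four and prove upper bounds valid in all dimensions. Two pure qubit states are exactly optimal when $\delta\ge\varepsilon^3$. For smaller $\delta$ a small, explicit gap remains (Theorem 1).
- *Fixed number of bits.* We determine the order of the optimal Fisher information for all $k,\varepsilon,\delta$ (Theorem 2). For even $k$ we obtain the sharp constant throughout the range in which the gain diverges (Theorem 3).
- *Many bits and hypothesis testing.* The largest bias is the exact decay rate of the optimal Fisher information and of the optimal Stein exponent (Theorem 4 and Corollary 2).

**Table I.** Optimal Fisher information for $\varepsilon\le1$, where $c=\delta+(1-\delta)\tanh^2(\varepsilon/2)$.

| Task | Commuting encodings | Quantum, $\delta=0$ | Quantum, $0<\delta<1$ |
|---|---|---|---|
| Mean of one bit | $c$ | no gain [4] | no gain [1] |
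| Correlation of two bits | $c^2\asymp(\varepsilon^2+\delta)^2$ | no gain | $\asymp\varepsilon^4+\varepsilon\delta+\delta^2$ (Theorem 2) |
| Correlation of $k$ bits | $c^k$ | no gain | Theorems 2 and 3 |
| Rate as $k\to\infty$ | $c$ | no gain | strictly above $c$ (Theorems 1 and 4) |

Section II fixes notation. Section III bounds the bias of private pairs, and Section IV applies the bounds to inference. Three lemmas are proved in the Appendix.

## II. Notations, Definitions and Facts

All Hilbert spaces are finite-dimensional, and suprema over encodings range over all dimensions. We write $\mathsf X,\mathsf Z$ for the Pauli matrices, $H_+$ for the positive part of $H$, and $\|\cdot\|$ for the operator norm. A scalar added to an operator stands for a multiple of $\mathbb I$. The symbol $\asymp$ denotes equality up to absolute constant factors.

Unless stated otherwise, $\varepsilon>0$ and $0<\delta<1$. We use the parameters

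$$t:=\tanh\frac\varepsilon2,\qquad d:=(1-t)\delta,\qquad s:=t+d,$$

$$c:=t^2+(1+t)d=\delta+(1-\delta)t^2,\qquad r:=\sqrt{\frac{s^2-t^2}{1-t^2}}=\sqrt{\frac{\delta(s+t)}{1+t}}.$$

Direct substitution gives

$$\delta<r\le s<1,\qquad \max\{2td,\,t\delta\}\le r^2\le\min\{\delta,\,2t\delta+\delta^2\},\qquad \max\{t^2,\delta\}\le c. \tag{2}$$

For a pair $(\rho,\sigma)$, put $\omega:=(\rho+\sigma)/2$ and $\Delta:=(\rho-\sigma)/2$. We restrict the space to the support of $\omega$ and set $W:=\omega^{1/2}$ and $L:=W^{-1}\Delta W^{-1}$. Since $\pm\Delta\preceq\omega$, we have $\|L\|\le1$.

**Definition 1 (Bias).** The bias of a pair, and its largest private value, are

$$G(\rho,\sigma):=\operatorname{Tr}[\Delta L]=\operatorname{Tr}[WLWL],\qquad G^*:=\sup_{(\rho,\sigma)\in\mathfrak D_{(\varepsilon,\delta)}}G(\rho,\sigma).$$

The pretty good measurement $(\mathbb I\pm L)/2$ identifies a uniformly random bit with probability $(1+G)/2$.

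**Definition 2 (SLD Fisher information).** Let $\rho_\theta$ be a smooth family of invertible states. In an eigenbasis of $\rho_\theta$, with eigenvalues $w_a$, its Fisher information is

$$\sum_{a,b}\frac{2|(\dot\rho_\theta)_{ab}|^2}{w_a+w_b}=\max_{X=X^\dagger}\left\{2\operatorname{Tr}[X\dot\rho_\theta]-\operatorname{Tr}[X^2\rho_\theta]\right\}. \tag{3}$$

This equals the largest classical Fisher information of a measurement outcome [14].

**Fact 1** (cf. [15]). *A pair lies in $\mathfrak D_{(\varepsilon,\delta)}$ if and only if $\operatorname{Tr}(\pm\Delta-t\omega)_+\le d/2$ for both signs. Equivalently, $\|\Delta\pm t\omega\|_1\le s$ for both signs.*

*Proof.* We have $\rho-e^\varepsilon\sigma=\frac{2}{1-t}(\Delta-t\omega)$ and $\operatorname{Tr}[\Delta-t\omega]=-t$. Exchanging $\rho$ and $\sigma$ changes the sign of $\Delta$. ∎

**Fact 2** ([1, Sec. V-B]). *Apply a POVM $\{\Lambda_y\}$ to a pair in $\mathfrak D_{(\varepsilon,\delta)}$, and write $q_y=\operatorname{Tr}[\Lambda_y\omega]$ and $q_y\xi_y=\operatorname{Tr}[\Lambda_y\Delta]$. Then $\sum_yq_y\xi_y^2\le c$. Equality holds for $(\rho_{(\varepsilon,\delta)},\sigma_{(\varepsilon,\delta)})$ measured in its eigenbasis.*

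*Proof.* For $|\xi|\le1$ we have $\xi^2\le t^2+(1+t)(|\xi|-t)_+$, and Fact 1 gives $\sum_yq_y(|\xi_y|-t)_+\le d$. For the extremal pair, $|\xi|=1$ with probability $\delta$ and $|\xi|=t$ otherwise. ∎

Call $(W,L)$ a *configuration* if $W\succeq0$, $\operatorname{Tr}W^2=1$, and $L$ is a Hermitian contraction. For a configuration, put

$$G:=\operatorname{Tr}[WLWL],\qquad S:=\tfrac12\|W(L-t)W\|_1+\tfrac12\|W(L+t)W\|_1 .$$

By Fact 1, a private pair gives a configuration with $S\le s$. When $W\succ0$, we define $N_\pm:=W^{-1}\big(W(\pm L-t)W\big)_+W^{-1}$ and $N:=N_++N_-$. Then

$$N_\pm\succeq0,\qquad N_\pm\succeq\pm L-t,\qquad \operatorname{Tr}[W^2N]=S-t. \tag{4}$$

Call a configuration *regular* if $W\succ0$, $L^2=\mathbb I$ and $\operatorname{Tr}L=0$.

**Fact 3.** *An inequality $G\le\alpha+\beta S$ that holds for all regular configurations holds for all configurations.*

*Proof.* Replace $W$ by $W\oplus0$, and $L$ by the dilation

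$$\begin{pmatrix}L&\sqrt{1-L^2}\\ \sqrt{1-L^2}&-L\end{pmatrix}.$$

This changes neither $G$ nor $S$. Both are continuous in $W$, so we may then approximate $W\oplus0$ by positive definite operators. ∎

**Fact 4** (Erdős [16]). *If real numbers $u_1,\dots,u_k$ satisfy $|u_i|\ge M>0$, then at most $\binom{k}{\lfloor k/2\rfloor}$ of the $2^k$ sums $\sum_i\pm u_i$ lie in $(-M,M)$.*

## III. The Largest Bias of $(\varepsilon,\delta)$-Differentially Private Pairs

Define

$$g:=\begin{cases}t^2+2td+\dfrac{(1-t^2)d}{2t+d},& d\le tr,\\[2mm] r,& d>tr.\end{cases} \tag{5}$$

Squaring shows that the condition $d\le tr$ is equivalent to $d\le2t^2s$.

**Theorem 1.** *For $\varepsilon>0$ and $0<\delta<1$, the following hold.*

*(i) $G^*\ge g>c$.*

*(ii) If $\delta\ge2tr$, then $G^*=g=r$. The condition holds whenever $\delta\ge8t^3$, and in particular whenever $\delta\ge\varepsilon^3$.*

*(iii) $G^*\le t^2+\frac{1+3t^2}{2t}\,d$. Hence $G^*=g+O(\delta^2)$ as $\delta\to0$ with $\varepsilon$ fixed.*

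*(iv) $G^*\le(1+6t^2)\,g$.*

### A. Private pairs with large bias

The simplest example is the pure pair

$$|\psi_\pm\rangle=\cos\phi\,|0\rangle\pm\sin\phi\,|1\rangle,\qquad \sin2\phi=r. \tag{6}$$

Here $\omega=\operatorname{diag}(\cos^2\phi,\sin^2\phi)$, $\Delta=\frac r2\mathsf X$ and $L=\mathsf X$. Therefore $G=r$, and $\|\Delta\pm t\omega\|_1=\sqrt{t^2+(1-t^2)r^2}=s$. By Fact 1, the pair is private.

For small $\delta$ it is better to add a classical flag. Given $0<u\le r$, put $m:=s\sqrt{1-u^2/r^2}$. Then $m^2+u^2\le s^2<1$, so we may define

$$V:=\frac{(1+u)\mathbb I+m\mathsf Z+\sqrt{1-m^2-u^2}\,\mathsf X}{2\sqrt{1+u}},\qquad \omega:=\tfrac12V^2\otimes\mathbb I,\qquad \Delta:=\tfrac12V\mathsf ZV\otimes\mathsf Z. \tag{7}$$

We have $V\succ0$, $\operatorname{Tr}V^2=1$, $\det V=u/2$ and $\operatorname{Tr}[V^2\mathsf Z]=m$. Hence $\omega\pm\Delta$ are states. The $2\times2$ matrix $V(\mathsf Z\pm t)V$ has trace $m\pm t$ and determinant $-(1-t^2)u^2/4$. Its trace norm is therefore

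$$\sqrt{(m\pm t)^2+(1-t^2)u^2}=s\pm tm/s .$$

Averaging over the flag gives $\|\Delta\pm t\omega\|_1=s$, so the pair (7) is private. Its bias is

$$G=\operatorname{Tr}[V\mathsf ZV\mathsf Z]=u+\frac{m^2}{1+u}. \tag{8}$$

### B. Upper bounds in all dimensions

Two lemmas supply the converse.

**Lemma 1.** *If $\delta\ge2tr$, then every configuration satisfies $(1-t^2)\,r\,G\le sS-t^2$.*

The proof is given in Appendix A.

**Lemma 2.** *Let $y\ge1$ satisfy $y^2t^2(2-t^2)\le1$. Then every configuration satisfies*

$$G\le yt^2+\frac{3yt^2+1/y}{2t}\,(S-t).$$

The proof is given in Appendix B. The value $y=1$ is admissible for every $t$.

*Proof of Theorem 1.* (i) Take $u=\min\{r,d/t\}$ in (8). If $u=r$, the bias is $r$. If $u=d/t$, then $1+u=s/t$, and the bias is

$$\frac dt+st-\frac{sd(1-t^2)}{t(s+t)}=st+\frac{d(1+st)}{s+t}=t^2+2td+\frac{(1-t^2)d}{2t+d}.$$

Thus $G^*\ge g$, and the two branches of (5) agree at $d=tr$. On the first branch,

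$$g-c=\frac{d(1-t)(1-s)}{s+t}>0 .$$

For fixed $t$, the second branch is an interval of values of $s$ that ends at $s=1$. On it, $r-c$ is concave in $s$, positive at the left endpoint, and zero at $s=1$. Hence $g>c$ there as well.

(ii) Lemma 1 and $S\le s$ give $G^*\le r$. Since $r>\delta\ge2tr$, we have $t<1/2$. Therefore $d=(1-t)\delta>tr$, so $g=r$. Squaring shows that $\delta\ge2tr$ is equivalent to

$$\delta\left(1+t(1-2t)^2\right)\ge8t^3 .$$

This holds if $\delta\ge8t^3$, and $8t^3\le\varepsilon^3$.

(iii) Use Lemma 2 with $y=1$. For small $\delta$ the first branch of (5) applies. On that branch,

$$t^2+\frac{1+3t^2}{2t}\,d-g=\frac{(1-t^2)d^2}{2t(2t+d)}. \tag{9}$$

(iv) On the first branch, $d\le2t^2s$. This implies $s\le2t$, which is trivial for $t\ge1/2$ and follows from $s\le t/(1-2t^2)$ otherwise. The right side of (9) is then at most $\frac d{2t}\,g\le2t^2g$.

On the second branch, by (ii) we may assume $\delta<8t^3$. Then

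$$2t^3<d<8t^3(1-t)\le2t^2<t,$$

where the last step uses that this branch is nonempty only for $t<1/2$. So $y:=\sqrt{d/(2t^3)}$ is admissible in Lemma 2, and

$$G^*\overset{(a)}{\le}\sqrt{2td}\left(1+\frac{3d}{4t}\right)\overset{(b)}{\le}(1+6t^2)\,r .$$

Step (a) is Lemma 2 with $S\le s$, and step (b) uses (2) and $d<8t^3$. ∎

**Remark 1.** In the excluded cases, $G^*=c$. If $\delta=0$, then $\|L\|\le t$, so $G\le t^2$. If $\varepsilon=0$, then $G\le\|\Delta\|_1\le\delta$. If $\delta=1$, then $G\le1$. In each case the commuting pair attains the bound.

## IV. Quantum Privatized Inference of Correlations

Let the bits of a record have distribution

$$p_\theta(x)=2^{-k}(1+\theta\,x_1\cdots x_k),\qquad -1<\theta<1 .$$

Respondent $i$ sends the state $\omega_i+x_i\Delta_i$ from a pair in $\mathfrak D_{(\varepsilon,\delta)}$. Different respondents may use different pairs. For each record, the investigator receives

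$$\rho_\theta=\bigotimes_{i=1}^k\omega_i+\theta\bigotimes_{i=1}^k\Delta_i .$$

Let $J$ be the Fisher information of this family at $\theta=0$, and let $J_k$ be its supremum over private encodings. Little is lost by fixing $\theta=0$. Indeed, $(1-|\theta|)\rho_0\preceq\rho_\theta\preceq(1+|\theta|)\rho_0$, so by (3) the information at $\theta$ lies between $J/(1+|\theta|)$ and $J/(1-|\theta|)$.

### A. Parameter estimation

We begin with the classical benchmark.

**Proposition 1.** *Suppose that the $k$ messages are measured one after another, each measurement depending on the earlier outcomes. Then the Fisher information at $\theta=0$ is at most $c^k$. In particular, $J\le c^k$ for commuting encodings, with equality for $(\rho_{(\varepsilon,\delta)},\sigma_{(\varepsilon,\delta)})$.*

*Proof.* In the notation of Fact 2, an outcome sequence has probability $\big(\prod_iq_i\big)\big(1+\theta\prod_i\xi_i\big)$, where $q_i$ and $\xi_i$ depend on the first $i$ outcomes. The Fisher information is the sum of $\prod_iq_i\xi_i^2$ over all sequences. Sum over the outcomes from last to first, applying Fact 2 each time. ∎

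**Example 1.** Let two respondents use the pure pair (6), and let the investigator apply the swap test [17]. The antisymmetric outcome has probability $r^2/2$ if the bits differ and $0$ if they agree. Its frequency $\hat p$ over $n$ records gives the unbiased estimator $1-4\hat p/r^2$ of $\theta$, with variance at most $8/(nr^2)$. For $\varepsilon\le1$, this variance is $O(1/(n\varepsilon\delta))$.

The next theorem shows that, in order of magnitude, the best strategy is to pair up the respondents and give each pair the better of the pure and commuting encodings.

**Theorem 2.** *There is an absolute constant $C$ such that $C^{-k}\Phi_k\le J_k\le C^k\Phi_k$ for all $k,\varepsilon,\delta$, where*

$$\Phi_k:=\begin{cases}(c+r)^k,&k\text{ even},\\ c\,(c+r)^{k-1},&k\text{ odd}.\end{cases}$$

*In particular, $J_2\asymp\varepsilon^4+\varepsilon\delta+\delta^2$ for $\varepsilon\le1$.*

The proof uses a spectral measure in the style of Nussbaum and Szkoła [18]. Fix a pair and an eigenbasis of $\omega$, with eigenvalues $w_a$. For Hermitian $K$, let $\nu_K$ be the measure on $\mathbb R$ that places mass $\sqrt{w_aw_b}\,|K_{ab}|^2$ at the point $\frac12\ln(w_a/w_b)$, for each $(a,b)$. It is symmetric, and

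$$\nu_K(\mathbb R)=\operatorname{Tr}[WKWK],\qquad \int\cosh u\,d\nu_K=\operatorname{Tr}[\omega K^2],\qquad \int e^{-|u|}d\nu_K=\sum_{a,b}\min\{w_a,w_b\}|K_{ab}|^2. \tag{10}$$

Let $\nu_i$ be the measure $\nu_L$ of respondent $i$. Its total mass is that respondent's bias $G_i$. Since $\frac{2\sqrt{ww'}}{w+w'}=\operatorname{sech}\big(\frac12\ln\frac w{w'}\big)$, formula (3) becomes

$$J=\int\operatorname{sech}(u_1+\dots+u_k)\,d\nu_1(u_1)\cdots d\nu_k(u_k)\ \le\ \prod_{i=1}^kG_i. \tag{11}$$

For the extremal commuting pair, $\nu_L$ is an atom of mass $c$ at $0$. For the pure pair (6), it consists of two opposite atoms of mass $r/2$ each.

**Lemma 3.** *For every pair in $\mathfrak D_{(\varepsilon,\delta)}$ there are positive measures $\nu',\nu''$ such that $\nu_L\le3(\nu'+\nu'')$ and*

$$\nu'(\mathbb R)\le4c,\qquad \int e^{|u|}d\nu''\le2,\qquad \int e^{-|u|}d\nu''\le8r^2 .$$

The proof is given in Appendix C.

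*Proof of Theorem 2.* **Lower bound.** The inequality between arithmetic and harmonic means gives

$$\tfrac12\left[\operatorname{sech}(u+v)+\operatorname{sech}(u-v)\right]\ge\operatorname{sech}u\,\operatorname{sech}v .$$

The measures in (11) are symmetric, so $J_{k+l}\ge J_kJ_l$. The two pairs above give $J_1\ge c$ and $J_2\ge\max\{c^2,r^2/2\}\ge(c+r)^2/8$. The lower bound follows.

**Upper bound.** By Lemma 3 and the Cauchy–Schwarz inequality, $\nu''(\mathbb R)\le4r$. Thus $G_i\le12(c+r)$, and (11) settles even $k$.

For odd $k$, insert $\nu_i\le3(\nu_i'+\nu_i'')$ into (11) and expand the product. Apart from the factor $3^k$, the terms that contain some $\nu_i'$ sum to at most

$$(4c+4r)^k-(4r)^k\le k\,4^k\,c\,(c+r)^{k-1}.$$

For the remaining term, split $\mathbb R^k$ into $2^k$ orthants, counting zero as positive. In each orthant, some set $I$ of at least $(k+1)/2$ coordinates has a common sign. Therefore

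$$\operatorname{sech}\Big(\sum_iu_i\Big)\le2\prod_{i\in I}e^{-|u_i|}\prod_{i\notin I}e^{|u_i|}.$$

By Lemma 3, the orthant contributes at most $2(8r^2)^{|I|}2^{k-|I|}\le2\cdot8^kr^{k+1}$. Finally, $r^{k+1}\le c\,r^{k-1}$ by (2).

For $\varepsilon\le1$ we have $c\asymp\varepsilon^2+\delta$ and $r^2\asymp\varepsilon\delta+\delta^2$, which gives the last assertion. ∎

**Corollary 1.** *For an absolute constant $C$, we always have $J_k\le C^k(c^k)^{3/4}$. For even $k$ and $\delta=t^2$, also $J_k\ge C^{-k}(c^k)^{3/4}$.*

*Proof.* By (2), $r^2\le2t\delta+\delta^2\le3c^{3/2}$. If $\delta=t^2$, then $c\le2t^2$ and $r^2\ge t^3$. Now apply Theorem 2. ∎

Thus, at fixed $k$, quantum encodings can lower the inverse Fisher information from $n$ to order $n^{3/4}$, and no further. The exact value of $G^*$ also yields the leading constant.

**Theorem 3.** *If $k$ is even and $\delta\ge\varepsilon^3$, then*

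$$\binom{k}{k/2}2^{-k}\ \le\ \frac{J_k}{r^k}\ \le\ \binom{k}{k/2}2^{-k}+(k+1)\sqrt{\frac cr}\,.$$

*Consequently, if $\varepsilon\to0$ with $\varepsilon^3\ll\delta\ll\varepsilon$, then*

$$J_k=(1+o(1))\binom{k}{k/2}\left(\frac{\varepsilon\delta}{4}\right)^{k/2},$$

*and the pure pair (6) is asymptotically optimal.*

*Proof.* For the lower bound, use the pure pair and keep only the terms of (11) with $\sum_iu_i=0$. This is the count made in [8].

For the upper bound, Theorem 1 gives $G_i\le r$ and $c<r$. Define $M>0$ by $\cosh M=\sqrt{r/c}$. By Fact 2 and the case $k=1$ of (11), $\int\operatorname{sech}u\,d\nu_i\le c$. Hence

$$\nu_i([-M,M])\le c\cosh M=\sqrt{cr}.$$

The region where some $|u_i|\le M$ therefore contributes at most $k\sqrt{cr}\,r^{k-1}$ to (11). On the complement, average over the signs of the $u_i$ and apply Fact 4. That region contributes at most $r^k\big[\binom k{k/2}2^{-k}+\operatorname{sech}M\big]$. Adding the two contributions gives the bound.

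In the stated limit, $c/r\to0$ and $r^2/(\varepsilon\delta)\to1$. ∎

We next let $k$ grow with the privacy budget fixed.

**Theorem 4.** *We have $\lim_{k\to\infty}J_k^{1/k}=G^*$. Hence $J_k/c^k$ grows exponentially in $k$ for every $\varepsilon>0$ and $0<\delta<1$. For $\delta\ge\varepsilon^3$,*

$$\lim_{k\to\infty}J_k^{1/k}=r=\sqrt{\delta\left(1-e^{-\varepsilon}(1-\delta)\right)} .$$

*Proof.* By (11), $J_k\le(G^*)^k$. Conversely, give all respondents the same private pair, and let $\hat\nu$ be the Fourier transform of its measure $\nu_L$. This function is real and continuous, and $\sup|\hat\nu|=\hat\nu(0)=G$. Since $\operatorname{sech}u=\frac12\int e^{i\tau u}\operatorname{sech}(\pi\tau/2)\,d\tau$, we get

$$J=\frac12\int_{\mathbb R}\hat\nu(\tau)^k\operatorname{sech}(\pi\tau/2)\,d\tau .$$

For even $k$, $J^{1/k}$ is the $L^k$ norm of $\hat\nu$ under a probability measure of full support. It therefore tends to $G$. For odd $k$, use $J_k\ge cJ_{k-1}$. Taking the supremum over pairs proves the limit, and Theorem 1 gives the other claims. ∎

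By Remark 1 and (11), $J_k=c^k$ for all $k$ when $\varepsilon=0$ or $\delta\in\{0,1\}$. The gain thus requires both the multiplicative and the additive slack in (1).

### B. Hypothesis testing

Suppose that the investigator tests $p_\theta$ against independent uniform bits, using many records. By the quantum Stein lemma, the best type-II error exponent over private encodings is $B_k(\theta):=\sup D(\rho_\theta\|\rho_0)$.

**Corollary 2.** *For $0<|\theta|<1$,*

$$\tfrac14\theta^2J_k\le B_k(\theta)\le\theta^2(G^*)^k .$$

*In particular, $B_k(\theta)^{1/k}\to G^*$, and $B_2(\theta)\asymp\theta^2(c+r)^2$. Commuting encodings achieve at most $\theta^2c^k$.*

*Proof.* The relative entropy is at most the sandwiched Rényi divergence of order 2 [19]. Here that divergence equals $\ln(1+\theta^2\prod_iG_i)$. This proves the upper bound. It also proves the last claim, because $G_i\le c$ for commuting pairs by Fact 2.

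For the lower bound, apply a measurement that attains $J$. Its outcome law has the form $q_y(1+\theta\xi_y)$, with $|\xi_y|\le1$, $\sum_yq_y\xi_y=0$ and $\sum_yq_y\xi_y^2=J$. Now use data processing and the inequality $(1+v)\ln(1+v)\ge v+v^2/4$ for $|v|\le1$.

The two consequences follow from Theorems 2 and 4 and the bound $G^*\le12(c+r)$. ∎

By [1], the extremal commuting pair maximizes the output relative entropy for any two distributions of one bit. Corollary 2 shows that this dominance fails, by an unbounded factor, for distributions of two bits.

## V. Conclusion

The most informative $(\varepsilon,\delta)$-DP pair in the hypothesis-testing order is not the most informative about correlations between respondents. For that purpose the relevant quantity is the bias of the pretty good measurement, and noncommuting pairs have strictly larger maximal bias for every nondegenerate privacy budget. We determined the order of the optimal Fisher information for every number of bits, and its exact decay rate for $\delta\ge\varepsilon^3$.

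Two limitations remain. First, we have not proved $G^*=g$ for $0<\delta<2tr$. We conjecture that it holds, and parts (iii) and (iv) of Theorem 1 bound the possible error. Second, Example 1 uses more than $1/\delta$ records. We make no claim of a gain under the stricter convention that $\delta$ be much smaller than the inverse number of records.

## Appendix

### A. Proof of Lemma 1

By Fact 3, we may assume that the configuration is regular. Put $\gamma:=1-t^2$, $L_1:=L$, $L_2:=-L$, and

$$M_j:=W^{-1}\,|W(L_j-t)W|\,W^{-1},\qquad j=1,2 .$$

Then $S=\frac12\operatorname{Tr}[W^2(M_1+M_2)]$.

**Step 1: each pair $(L_j,M_j)$ splits into qubits.** An invertible Hermitian matrix $K$ satisfies $|K|K^{-1}|K|=K$. Hence $M_j(L_j-t)^{-1}M_j=L_j-t$.

Write $L_j-t=TL_jT$ with $T:=(1-tL_j)^{1/2}$, and put $\hat M:=T^{-1}M_jT^{-1}\succ0$. The last identity becomes $L_j\hat ML_j=\hat M^{-1}$, so $\ln\hat M$ anticommutes with $L_j$.

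The two eigenspaces of $L_j$ have equal dimension. A singular value decomposition of the off-diagonal block of $\ln\hat M$ therefore splits the space into invariant planes. On each plane, $L_j=\mathsf Z$ and $\ln\hat M=\alpha\mathsf X$ for some $\alpha\ge0$. With $x=\cosh\alpha\ge1$, the operator $M_j$ acts there as

$$M(x):=x(1-t\mathsf Z)+\sqrt{\gamma(x^2-1)}\;\mathsf X .$$

**Step 2: a Bell operator.** On two copies of the space, define

$$H:=\frac{M_1\otimes\mathbb I+\mathbb I\otimes M_2^{T}}2+\frac t{2s}\left(L_1\otimes\mathbb I+\mathbb I\otimes L_2^{T}\right)+\frac{\gamma r}s\,L_1\otimes L_2^{T}-\frac{t^2}s .$$

The unit vector $|W\rangle=\sum_{a,b}W_{ab}|a\rangle|b\rangle$ satisfies $\langle W|X\otimes Y^T|W\rangle=\operatorname{Tr}[WXWY]$. Because $L_2=-L_1$, the terms linear in $L$ cancel, and

$$\langle W|H|W\rangle=S-\frac{\gamma r}sG-\frac{t^2}s .$$

It therefore suffices to prove $H\succeq0$.

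By Step 1, $H$ is a direct sum of $4\times4$ blocks, in which $M_1$ and $M_2^T$ act as $M(z+\xi)$ and $M(z-\xi)$. Here $z\ge1$ and $|\xi|\le z-1$. Put

$$\zeta:=z-\frac1s,\qquad a_\pm:=\frac{\gamma(1\pm r)}s,\qquad h:=\zeta+a_- .$$

In the joint eigenbasis of $\mathsf Z\otimes\mathbb I$ and $\mathbb I\otimes\mathsf Z$, the diagonal entries of a block are

$$h_{++}=(1-t)\zeta+a_+,\qquad h_{--}=(1+t)\zeta+a_+,\qquad h_{+-}=h-t\xi,\qquad h_{-+}=h+t\xi .$$

The entries that flip the first or the second qubit equal $o_1$ or $o_2$, respectively, where $o_{1,2}^2=\gamma\big((z\pm\xi)^2-1\big)/4$. All other entries vanish.

Let $k_1,k_2,k_3$ be the values of $h_{++},h,h_{--}$ at $z=1$. Using $1-s=(1-t)(1-\delta)$, we obtain

$$\frac{sk_1}{1-t}=s+t+(1+t)r,\qquad \frac{sk_2}{1-t}=t+\delta-(1+t)r,\qquad \frac{sk_3}{1+t}=(1-t)(r+\delta). \tag{12}$$

All three are positive. For $k_2$, this follows from $(t+\delta)^2-(1+t)^2r^2=t^2(1-\delta)^2$. Hence $h_{++}$, $h$ and $h_{--}$ are positive for all $z\ge1$.

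**Step 3: the case $\xi=0$.** The antisymmetric vector is an eigenvector with eigenvalue $h>0$. On the symmetric subspace, a Schur complement shows that positivity is equivalent to

$$h\,h_{++}h_{--}-\gamma(z^2-1)(\zeta+a_+)\ge0 .$$

Since $1-s^2=\gamma(1-r^2)$, we have

$$h_{++}h_{--}=\gamma\zeta^2+2a_+\zeta+a_+^2,\qquad \gamma(z^2-1)=\gamma\zeta^2+(a_++a_-)\zeta+a_+a_- .$$

Substituting these shows that the left side equals $t^2(a_+-a_-)\zeta^2$, which is nonnegative.

**Step 4: the case $\xi=z-1$.** Now $o_2=0$. The block splits into two matrices

$$\begin{pmatrix}\alpha+(1-t)\xi&\sqrt{\gamma\xi(1+\xi)}\\ \sqrt{\gamma\xi(1+\xi)}&\beta+(1+t)\xi\end{pmatrix},\qquad (\alpha,\beta)\in\{(k_1,k_2),(k_2,k_3)\}.$$

Their diagonal entries are positive, and their determinants are

$$\alpha\beta+\gamma\xi\left(\frac\alpha{1-t}+\frac\beta{1+t}-1\right).$$

By (12), the bracket is positive for $(k_1,k_2)$. For $(k_2,k_3)$, it equals $(\delta-2tr)/s$, which is nonnegative by hypothesis.

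**Step 5: interpolation.** The determinant of a general block is

$$h_{++}h_{--}(h^2-t^2\xi^2)-h(h_{++}+h_{--})(o_1^2+o_2^2)-t\xi(h_{++}-h_{--})(o_1^2-o_2^2)+(o_1^2-o_2^2)^2 .$$

Here $o_1^2+o_2^2=\gamma(z^2+\xi^2-1)/2$ and $o_1^2-o_2^2=\gamma z\xi$. For fixed $z$, the determinant is therefore affine in $\xi^2$. This remains true after adding $\mu\mathbb I$ to the block, for any $\mu>0$.

By Steps 3 and 4, the shifted block is positive definite at $\xi=0$ and at $\xi=z-1$. Its determinant is thus positive for all $|\xi|\le z-1$. No eigenvalue can cross zero, so the shifted block is positive definite on this whole interval. Letting $\mu\to0$ gives $H\succeq0$. ∎

### B. Proof of Lemma 2

By Fact 3, we may assume that the configuration is regular. Put

$$\kappa:=yt^2,\qquad \eta:=\frac{1-y\kappa}{y(1-t^2)},\qquad \lambda:=\frac{3\kappa+\eta}{2t},\qquad A:=\lambda N .$$

The assumptions on $y$ give $\kappa\le\eta\le1/y\le1$ and $y\kappa\le1$. We will prove

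$$G\le\kappa+\operatorname{Tr}[W^2A].$$

By (4) and $\eta\le1/y$, this implies the lemma.

**Step 1: a family of operator inequalities.** By (4), the operators $U_\pm:=t\mp L+N_\pm$ are positive semidefinite. Let $p,q>0$ satisfy $p+q=3\kappa+\eta$. Put $v_\pm:=(\sqrt p,\pm\sqrt q)^T$ and $v'_\pm:=(\sqrt q,\pm\sqrt p)^T$. Then

$$0\preceq\frac1{2t}\sum_\pm\left(v_\mp v_\mp^T\otimes U_\pm+v'_\pm v_\pm'^{\,T}\otimes N_\pm\right)=\begin{pmatrix}p+A&\frac{\sqrt{pq}}tL\\[1mm] \frac{\sqrt{pq}}tL&q+A\end{pmatrix}.$$

Take a Schur complement and conjugate by $L$, using $L^2=\mathbb I$. This gives

$$LAL\succeq\frac{pq}{t^2}(p+A)^{-1}-q. \tag{13}$$

For each $b\ge0$, choose

$$\beta_b:=\frac{2\kappa\eta}{2\kappa+b},\qquad q_b:=\kappa+\beta_b,\qquad p_b:=2\kappa+\frac{\eta b}{2\kappa+b},\qquad f_b(a):=1-\beta_b+\frac{p_bq_b}{t^2(p_b+a)} .$$

Then $p_b+q_b=3\kappa+\eta$. Also $f_b>0$ on $[0,\infty)$, because $\beta_b\le1$. With $Y:=1+\kappa+A$, inequality (13) reads $LYL\succeq f_b(A)$. Inverting both sides gives

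$$LY^{-1}L\preceq f_b(A)^{-1}\qquad\text{for every }b\ge0. \tag{14}$$

**Step 2: reduction to a scalar inequality.** Let $A|j\rangle=a_j|j\rangle$ for an orthonormal basis, and put $R(a,b):=(1+\kappa+b)/f_b(a)$. Then

$$\begin{aligned}G=\operatorname{Tr}\left[(Y^{-1/2}LWY^{1/2})^2\right]&\overset{(a)}{\le}\sum_j(1+\kappa+a_j)\,\langle j|WLY^{-1}LW|j\rangle\\ &\overset{(b)}{\le}\sum_{i,j}|W_{ij}|^2R(a_i,a_j).\end{aligned}$$

Step (a) is the inequality $|\operatorname{Tr}X^2|\le\operatorname{Tr}X^\dagger X$. Step (b) applies (14) to the $j$-th term with $b=a_j$.

The weights $|W_{ij}|^2$ are symmetric and sum to one, and $\sum_{i,j}|W_{ij}|^2a_i=\operatorname{Tr}[W^2A]$. It therefore suffices to show

$$R(a,b)+R(b,a)\le2\kappa+a+b\qquad\text{for all }a,b\ge0. \tag{15}$$

**Step 3: proof of (15).** Put

$$E_b:=(1+y)b+2+2\kappa,\qquad F_b:=1+y(\kappa+b).$$

The definition of $\eta$ gives $f_b(0)=E_b/(2\kappa+b)$. Moreover,

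$$f_b(a)=\frac{(1-\beta_b)a+p_bf_b(0)}{p_b+a}.$$

Substituting these into $R$ yields

$$\kappa+b-R(a,b)=\frac{b\,p_bF_b-a\left[2\kappa+b+2\kappa\eta(\kappa+b)\right]}{a\left[b+2\kappa(1-\eta)\right]+p_bE_b}. \tag{16}$$

We claim that the square bracket in the numerator is at most $p_bF_b$. Let $\chi:=1-\eta y=\kappa(y-\eta)\ge0$. Then

$$\begin{aligned}p_bF_b-\left[2\kappa+b+2\kappa\eta(\kappa+b)\right]&=2\chi(\kappa+b)+\frac{\eta bF_b}{2\kappa+b}-b\\ &=\chi(\kappa+b)\left(2-\frac b{2\kappa+b}\right)+\frac{b(\eta-\kappa)}{2\kappa+b}\ \ge\ 0 .\end{aligned}$$

Hence (16) gives

$$\kappa+b-R(a,b)\ge\frac{b-a}{a\,\varphi(b)+\psi(b)},\qquad \varphi(b):=\frac{b+2\kappa(1-\eta)}{p_bF_b},\qquad \psi(b):=\frac{E_b}{F_b}. \tag{17}$$

The function $\varphi(b)/b$ is nonincreasing, because $p_b$ and $F_b$ increase with $b$. The function $\psi$ is nonincreasing, because its derivative has the sign of $(y-1)(y\kappa-1)\le0$. So for $0\le a\le b$,

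$$0<a\,\varphi(b)+\psi(b)\le b\,\varphi(a)+\psi(a).$$

Adding (17) to the same inequality with $a$ and $b$ exchanged now proves (15). ∎

### C. Proof of Lemma 3

By (4), $\pm L\preceq t+N$ and $\operatorname{Tr}[\omega N]\le d$. Thus $L=(t+N)^{1/2}K(t+N)^{1/2}$ for some Hermitian contraction $K$.

Let $P$ be the spectral projection of $N$ onto $[0,t]$, and let $Q:=\mathbb I-P$. Then

$$P(t+N)\preceq2t,\qquad Q(t+N)\preceq2N .$$

Put $B:=QLP$, so that $L=PLP+QLQ+(B+B^\dagger)$. Applying $|z_1+z_2+z_3|^2\le3\sum_i|z_i|^2$ to each matrix entry gives $\nu_L\le3(\nu'+\nu'')$, where

$$\nu':=\nu_{PLP}+\nu_{QLQ},\qquad \nu'':=\nu_{B+B^\dagger}.$$

Since $\|PLP\|\le2t$, formula (10) gives $\nu_{PLP}(\mathbb R)\le4t^2$. Since $\|QLQ\|\le1$, Hölder's inequality gives

$$\nu_{QLQ}(\mathbb R)\le\|WQLQW\|_1\le\operatorname{Tr}[\omega\,Q(t+N)]\le2d .$$

Hence $\nu'(\mathbb R)\le4t^2+2d\le4c$.

Next, $\|B+B^\dagger\|=\|B\|\le1$. By (10),

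$$\int e^{|u|}d\nu''\le2\int\cosh u\,d\nu''\le2 .$$

Finally, $BB^\dagger\preceq2t\,Q(t+N)\preceq4tN$. By (10) and (2),

$$\int e^{-|u|}d\nu''\le4\sum_{a,b}w_a|B_{ab}|^2=4\operatorname{Tr}[\omega BB^\dagger]\le16td\le8r^2 .\qquad∎$$
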